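# Layered Golden Section, Optimal Purchase Order, and Multi-device Online Leasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Luo and Xu proved that the optimal deterministic competitive ratio for leasing $m$ identical devices over a common unknown duration is the balance ratio $\alpha_m$ of the $m$-dimensional harmonic-type golden section. They asked for optimal algorithms for multi-device leasing and for their relationship with this section. We address both questions for deterministic strategies, allowing each device its own rent and price.

Regarding the golden section, suppose that each device carries at most $1/m$ of the total rent of the devices whose break-even time is at least its own. We give an explicit $\alpha_m$-competitive strategy for every such instance. The optimal ratio equals $\alpha_m$ only when the instance consists of $m$ identical devices.

Regarding optimal algorithms, we characterize the optimal ratio of every instance by a recursion along a purchase order. A target ratio can be tested exactly in polynomial time when the number of distinct prices, or of distinct rents, is bounded. In general this test is strongly NP-complete, and there is no fully polynomial approximation scheme unless P = NP. However, a strategy within a factor $1+\varepsilon$ of optimal can always be found in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input length.

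**Keywords:** Online leasing, Multi-device online leasing, Harmonic-type golden section, Competitive ratio, Strong NP-completeness, Approximation scheme

## 1 Introduction

A lessee who needs several devices can spread the risk of buying over time. For identical devices, only the purchase times must be chosen. For unequal devices, the purchase order must be chosen too, and the offline cost changes slope while the purchases are under way. This paper extends the theory of multiple online leasing to that setting.

### 1.1 A Survey of Online Leasing and Competitive Analysis

For one device, the optimal competitive ratio is $2$ for deterministic strategies (Karlin et al. [7]) and $e/(e-1)$ for randomized strategies (Karlin et al. [6]).

The multislope problem offers a list of options between renting and buying. Augustine et al. [2] computed its best deterministic strategy to any precision. Lotker et al. [8] did the same for randomized strategies in the additive model, and Meng [9] showed that the worst deterministic ratio in the non-additive model is $4$. These works list the options explicitly. With $n$ devices, each of the $2^n$ subsets is an option, so the method of [2] is no longer polynomial. Demaine et al. [3] studied a related ordering problem, in which purchases raise the income that pays for later purchases, and proved hardness for several of its variants.

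### 1.2 Multiple Online Leasing and the Harmonic-type Golden Section

Let $\alpha_m>1$ be the root of
$$\sum_{l=0}^{m-1}\frac1{m(\alpha_m-1)+l}=1. \tag{1}$$
Hu, Luo and Xu [5, Theorems 5.1–5.3] proved that $\alpha_m$ is the optimal deterministic ratio for $m$ identical devices. They also showed that $\alpha_1=2,\ \alpha_2=(5+\sqrt5)/4,\dots$ decreases strictly to $e/(e-1)$. Their last open question concerns optimal multi-device algorithms and their connection with this golden section.

The closest earlier work on unequal devices is by Wu et al. [11], who call the problem multi-commodity ski rental. For arbitrary prices, their algorithm has a ratio between $e/(e-1)$ and $2$. They proved it optimal when all devices have the same rent-to-price ratio. None of our theorems needs that assumption.

### 1.3 Double Online Leasing with Unequal Devices

Let device 1 have rent $1$ and price $7$, and let device 2 have rent $3$ and price $18$. Their break-even times are $7$ and $6$. Buy device 1 at time $2$ and device 2 at time $6$. The ratios of online to offline cost at these moments are $15/8$ and $45/24=15/8$. By Lemma 2.1 below, the strategy is $15/8$-competitive.

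Buying in order of break-even time cannot match this. If device 2 is bought first, the ratio $15/8$ allows that purchase no earlier than time $36/7$. When device 1 is then bought at time $T$, the cost exceeds $40+T$, while $15/8$ times the offline cost is at most
$$\tfrac{15}{8}\bigl(18+\min(T,7)\bigr)<40+T.$$
Thus the natural order already fails for two devices. We will see that it still suffices for a sharp golden section bound, although finding the best order is intractable unless P = NP.

### 1.4 Content and Organization

Write $r_i$, $b_i$ and $s_i=b_i/r_i$ for the rent, price and break-even time of device $i$. Write $\mathrm{OPT}$ for the offline cost and $\alpha^*$ for the optimal deterministic ratio.

- **Section 2** characterizes $\alpha^*$. It gives an exact polynomial-time test of $\alpha^*\le\alpha$ when the number of distinct prices or rents is bounded.
- **Section 3** proves $\alpha^*\le\alpha_m$ whenever $mr_i\le\sum_{j:s_j\ge s_i}r_j$ for all $i$, with equality exactly for $m$ identical devices. The ratio of [5] is thus the equality case of a general inequality. For every instance we also prove $\alpha^*\le e/(e-1)+e\max_i b_i/\mathrm{OPT}(s_i)$.
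- **Section 4** proves that testing $\alpha^*\le\alpha$ is strongly NP-complete in general.
- **Section 5** gives an approximation scheme for all instances with rational data.
- **Section 6** concludes and lists open questions.

Section 2 adapts known techniques. The main new results are in Sections 3–5.

## 2 Multi-device Online Leasing Problem

### 2.1 Problem Statement and Cost Model

A lessee needs $n$ indivisible devices during the same interval $[0,T]$, where $T$ is unknown. Device $i$ costs $r_i>0$ per unit time until it is bought for $b_i>0$. The offline cost
$$\mathrm{OPT}(T)=\sum_i r_i\min(T,s_i)$$
is concave, nondecreasing and bounded.

All strategies in this paper are deterministic. The lessee learns only that the demand has not yet ended, so a strategy is a vector $t$ of purchase times. As in [5], a purchase at time $T$ is charged, so the online cost is
$$\mathrm{ALG}(T)=\sum_i\bigl(r_i\min(T,t_i)+b_i\mathbf 1[t_i\le T]\bigr).$$
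The strategy is *$\alpha$-competitive* if $\mathrm{ALG}(T)\le\alpha\,\mathrm{OPT}(T)$ for all $T\ge0$. Its *ratio* is the least such $\alpha$, and $\alpha^*$ is the infimum of all ratios. Since $\mathrm{OPT}$ is bounded, a strategy with finite ratio buys every device.

In computational statements the data are rational, and $L$ denotes the input length.

When the devices are numbered so that $t_1\le\dots\le t_n<\infty$, the cost just after the $k$-th purchase is
$$H_k(t)=\sum_{j\le k}(b_j+r_jt_j)+t_k\sum_{j>k}r_j. \tag{2}$$
The following reduction to purchase times is standard; compare [9, Lemma 2.6].

**Lemma 2.1** *Such a strategy is $\alpha$-competitive if and only if $H_k(t)\le\alpha\,\mathrm{OPT}(t_k)$ for all $k$. Moreover, $\alpha^*\le2$ and $\alpha^*$ is attained.*

**Proof** Necessity follows from $H_k(t)\le\mathrm{ALG}(t_k)$.

For sufficiency, put $t_0=H_0=0$. On a nonempty interval $[t_{k-1},t_k)$, the function $\mathrm{ALG}$ is affine, starts at $H_{k-1}$ and tends to $H_k-b_k$. It therefore stays below the concave function $\alpha\,\mathrm{OPT}$. After $t_n$ it is constant.

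The strategy $t_i=s_i$ is $2$-competitive. Every $2$-competitive strategy satisfies $b_i/(2\sum_j r_j)\le t_i\le2\sum_j b_j/r_i$. For each order, the continuous function $\max_kH_k(t)/\mathrm{OPT}(t_k)$ is thus minimized over a compact set, so $\alpha^*$ is attained. ∎

### 2.2 Optimal Competitive Algorithm for Multi-device Online Leasing

The next strategy buys as early as the target ratio allows. The same principle is used in [2, 3, 8].

**Ordered Balancing Strategy (OB).** Fix a target $\alpha\ge1$ and a purchase order, and number the devices in that order. Put $\rho_k=r_k+\dots+r_n$ and $A_0=0$. For $k=1,\dots,n$, set
$$t_k=\min\{T\ge0:\ A_{k-1}+b_k+\rho_kT\le\alpha\,\mathrm{OPT}(T)\},\qquad A_k=A_{k-1}+b_k+r_kt_k. \tag{3}$$
OB *succeeds* if none of these sets is empty.

A *chain* is a list of devices with nondecreasing prices and nonincreasing rents. Devices with equal prices can be arranged in one chain, and so can devices with equal rents.

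**Theorem 2.1** *An $\alpha$-competitive strategy exists if and only if OB with target $\alpha$ succeeds for some order, and then OB is itself $\alpha$-competitive.*

*If the devices are partitioned into $w$ chains, only orders that respect every chain are needed. For rational $\alpha$, one can then decide whether $\alpha^*\le\alpha$, and find an $\alpha$-competitive strategy if so, in time $(n+1)^w\,\mathrm{poly}(L)$.*

**Proof** Suppose OB succeeds. The inequality in (3) fails at $T=0$, so it holds with equality at $t_k$. For $k<n$ and $T\le t_k$,
$$A_k+\rho_{k+1}T=A_{k-1}+b_k+\rho_kT+r_k(t_k-T)\ge\alpha\,\mathrm{OPT}(T).$$
Hence $t_{k+1}>t_k$. Also $H_k(t)=\alpha\,\mathrm{OPT}(t_k)$ for all $k$, so Lemma 2.1 applies.

Conversely, let $t'$ be $\alpha$-competitive and run OB in its order. If $t_j\le t'_j$ for all $j<k$, then $T=t'_k$ satisfies the inequality in (3). So $t_k$ exists and $t_k\le t_k'$. By induction, OB succeeds.

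Now let $i$ precede $j$ in a chain, and suppose a strategy has $t_i>t_j$. Exchanging the two times saves
$$\begin{cases}0,&T<t_j,\\ b_j-b_i+(r_i-r_j)(T-t_j),&t_j\le T<t_i,\\ (r_i-r_j)(t_i-t_j),&T\ge t_i.\end{cases}$$
All three amounts are nonnegative, and finitely many exchanges sort every chain.

At most $(n+1)^w$ sets consist of a prefix of each chain. A step of (3) depends on earlier steps only through the purchased set and the value $A$. A smaller $A$ preserves success and gives a smaller new value. A dynamic program therefore needs only the least $A$ for each such set.

Finally, each step solves a linear equation on one linear piece of $\mathrm{OPT}$. It applies to $A$ an affine map whose coefficients have polynomial length. After at most $n$ steps, all numbers still have polynomial length. ∎

**Remark 2.1** Bisection on $[1,2]$ finds $\alpha^*$ to $p$ binary digits with $p$ tests. For $m$ identical devices with break-even time $s$ and $\alpha>1$, the recursion gives $t_k=s\sum_{l=0}^{k-1}1/(m(\alpha-1)+l)$ while this is at most $s$, and fails otherwise. This recovers the equality $\alpha^*=\alpha_m$ of [5].

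## 3 The Harmonic-type Golden Section as the Worst Case

### 3.1 Weighted Harmonic-type Section

**Definition 3.1** Let $w_1,\dots,w_d>0$ have sum $1$. Put $v_j=w_1+\dots+w_j$ and $v_0=0$. The *balance ratio* $\gamma>1$ and the *section points* $\tau_i$ of this list are defined by
$$\tau_i=\sum_{j=1}^i\frac{w_j}{\gamma-1+v_{j-1}},\qquad \tau_d=1. \tag{4}$$

The sum defining $\tau_d$ decreases strictly from $\infty$ to $0$ as $\gamma$ grows, so $\gamma$ is unique. For $m$ equal weights we obtain the harmonic-type golden section of [5], with $\gamma=\alpha_m$. For any weights,
$$\sum_{j\le i}w_j(1+\tau_j)+(1-v_i)\tau_i=\gamma\tau_i. \tag{5}$$
Indeed, both sides vanish for $i=0$. From $i-1$ to $i$, the left side grows by $w_i+(1-v_{i-1})(\tau_i-\tau_{i-1})=\gamma(\tau_i-\tau_{i-1})$.

**Lemma 3.1** *If every $w_j\le1/m$, then $\gamma\le\alpha_m$, whatever the order of the weights. The inequality is strict if $d>m$.*

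**Proof** Put $h=1/m$, $f(x)=1/(\alpha_m-1+x)$ and $\phi(x)=f(h\lfloor x/h\rfloor)$ for $x\ge0$. By (1), $\int_0^1\phi=1$.

Let $0<w\le h$ and $x=(l+\theta)h$, where $l\ge0$ is an integer and $0\le\theta<1$. Since $\phi$ is nonincreasing and $f$ is strictly convex,
$$\frac1w\int_x^{x+w}\phi\ \ge\ \frac1h\int_x^{x+h}\phi=(1-\theta)f(lh)+\theta f((l+1)h)\ \ge\ f(x),$$
and the last inequality is strict if $\theta>0$.

Take $x=v_{j-1}$ and $w=w_j$, multiply by $w_j$, and sum. This gives $\sum_jw_jf(v_{j-1})\le1$, which means $\gamma\le\alpha_m$. If $d>m$, one of the $d$ distinct points $v_0,\dots,v_{d-1}\in[0,1)$ is not a multiple of $h$, so the inequality is strict. ∎

### 3.2 Layered Section Strategy and Its Competitive Ratio

By (5), one weighted section balances devices that share a break-even time. This is the case solved by Wu et al. [11]. For unequal break-even times, we cut the prices into layers and add up the sections of the layers.

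**Layered Section Strategy (LS).** Number the devices so that $s_1\le\dots\le s_n$, breaking ties arbitrarily.

**Layering:** Let $\sigma_1<\dots<\sigma_p$ be the distinct break-even times, and let $\sigma_0=0$. Put
$$\Delta_l=\sigma_l-\sigma_{l-1},\qquad I_l=\{i:s_i\ge\sigma_l\},\qquad R_l=\sum_{i\in I_l}r_i.$$

**Sectioning:** Let $\gamma_l$ and $\tau^l_i$ $(i\in I_l)$ be the balance ratio and section points of the list $(r_i/R_l)_{i\in I_l}$. Put $\tau_i^l=0$ for $i\notin I_l$. Buy device $i$ at time
$$t_i=\sum_l\Delta_l\tau_i^l.$$

**Lemma 3.2** *For every instance, LS satisfies $t_1\le\dots\le t_n$ and $t_i\le s_i$. Its ratio is at most*
$$\max_i\ \frac{\sum_l\gamma_l\Delta_lR_l\tau_i^l}{\sum_l\Delta_lR_l\tau_i^l}. \tag{6}$$

**Proof** Each $I_l$ is a final segment of the numbering, so $\tau_i^l$ is nondecreasing in $i$. Also $\tau_i^l\le1$ and $s_j=\sum_{l:j\in I_l}\Delta_l$. The first two claims follow.

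Substituting $b_j=r_js_j$ into (2) gives
$$H_i(t)=\sum_l\Delta_l\Bigl[\sum_{j\in I_l,\ j\le i}r_j(1+\tau_j^l)+\tau_i^l\sum_{j>i}r_j\Bigr]=\sum_l\gamma_l\Delta_lR_l\tau_i^l.$$
Here the bracket is evaluated by (5) if $i\in I_l$, and it is zero otherwise.

For each $j$, the sum $\sum_{l:j\in I_l}\Delta_l\tau_i^l$ is at most $t_i$ and at most $s_j$. Therefore
$$\mathrm{OPT}(t_i)=\sum_jr_j\min(t_i,s_j)\ge\sum_l\Delta_lR_l\tau_i^l.$$
Lemma 2.1 completes the proof. ∎

**Definition 3.2** For a positive integer $m$, an instance is *$m$-dispersed* if
$$m\,r_i\le\sum_{j:\,s_j\ge s_i}r_j\qquad\text{for every } i.$$

Every instance is $1$-dispersed. The condition forces at least $m$ devices to share the largest break-even time, but all other break-even times may be distinct. It holds, for example, if each type of device is needed in at least $m$ copies.

**Theorem 3.1** *On every $m$-dispersed instance, LS is $\alpha_m$-competitive, so $\alpha^*\le\alpha_m$. The equality $\alpha^*=\alpha_m$ holds if and only if the instance consists of exactly $m$ identical devices.*

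**Proof** If $i\in I_l$, then $\{j:s_j\ge s_i\}\subseteq I_l$, so $r_i/R_l\le1/m$. By Lemma 3.1, $\gamma_l\le\alpha_m$ for every $l$. Each quotient in (6) is an average of the $\gamma_l$, so LS is $\alpha_m$-competitive.

The same bound on the weights gives $|I_p|\ge m$. If $n=m$, all devices therefore lie in $I_p$ and have equal rents. They are identical, and $\alpha^*=\alpha_m$ by Remark 2.1.

If $n>m$, then $\gamma_1<\alpha_m$ by Lemma 3.1, since $I_1$ contains every device. As $\tau_i^1>0$, every average in (6) gives $\gamma_1$ positive weight. Hence $\alpha^*<\alpha_m$. ∎

**Remark 3.1** It would not suffice to assume that each device has at most $1/m$ of the total rent and of the total price. Take one device with $(r,b)=(1,1)$, $m$ devices with $(1,\varepsilon)$ and $m$ devices with $(\varepsilon,1)$. When the first is bought at time $t$, the online cost is at least $1+t$, while $\mathrm{OPT}(t)\le(\frac12+m\varepsilon)(1+t)$. So $\alpha^*\to2$ as $\varepsilon\to0$.

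### 3.3 Relaxation and Rounding for Small Devices

The next bound needs no ties between break-even times.

**Theorem 3.2** *For every instance,*
$$\alpha^*\le\frac e{e-1}+e\delta,\qquad\text{where }\ \delta=\max_i\frac{b_i}{\mathrm{OPT}(s_i)}.$$

**Proof** Number the devices by break-even time. Cut each into $N$ identical pieces, listed consecutively. This leaves $\mathrm{OPT}$ unchanged and gives an $N$-dispersed instance. Run LS on it, and let $u_i$ be the mean purchase time of the pieces of device $i$. Then $u_1\le\dots\le u_n$ and $u_i\le s_i$.

Consider the cost of LS at time $u_i$. The pieces of a device $j<i$ have cost $b_j+r_ju_j$. Those of a device $j>i$ have cost at least $r_ju_i$. Those of device $i$ have cost at least their offline cost $r_iu_i$. By Theorem 3.1,
$$H_i(u)\le\alpha_N\mathrm{OPT}(u_i)+b_i\le\alpha_N\mathrm{OPT}(u_i)+\delta\,\mathrm{OPT}(s_i).$$

Put $\alpha=\alpha_N+e\delta$ and $\eta=e\delta/\alpha\in(0,1)$. Then $\alpha_N=(1-\eta)\alpha$. Since $\alpha\ge e/(e-1)$, we also have $\delta+\eta\le e\delta=\eta\alpha$.

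Buy the whole of device $i$ at time $t_i=(1-\eta)u_i+\eta s_i$. These times are nondecreasing. The function $H_i$ is affine, and
$$H_i(s)=\mathrm{OPT}(s_i)+\sum_{j\le i}b_j\le\mathrm{OPT}(s_i)+H_i(u).$$
Using concavity of $\mathrm{OPT}$ in the last step, we obtain
$$H_i(t)\le H_i(u)+\eta\,\mathrm{OPT}(s_i)\le\alpha\bigl[(1-\eta)\mathrm{OPT}(u_i)+\eta\,\mathrm{OPT}(s_i)\bigr]\le\alpha\,\mathrm{OPT}(t_i).$$
Thus $\alpha^*\le\alpha_N+e\delta$. Let $N\to\infty$. ∎

The linear order in $\delta$ cannot be improved. For $m$ identical devices, $\delta=1/m$ and $\alpha_m=\frac e{e-1}+\frac1{2m}+O(m^{-2})$ [5, Corollary 8.1].

## 4 Complexity of the Optimal Purchase Order

An instance of 3-Partition consists of positive integers $B,a_1,\dots,a_{3q}$ with $B/4<a_j<B/2$ and $\sum_ja_j=W:=qB$. It is *solvable* if the $a_j$ can be split into groups of sum $B$, which must be triples. Deciding solvability is NP-complete even when the numbers are written in unary (Garey and Johnson [4]).

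By scaling, we may assume that $W$ exceeds any fixed constant. All constants hidden in $O(\cdot)$ in this section are absolute.

Our reduction uses cheap devices to give the offline cost a piecewise linear part inscribed in a parabola. Other devices represent the $a_j$. Against the parabola itself their order would not matter, but every purchase made away from a vertex is delayed. A final expensive device can be afforded only if there is no such delay.

### 4.1 Construction of the Leasing Instance

Let $U$ be the set of integers in $[0,W]$ whose residue modulo $B$ is either $0$ or strictly between $B/4$ and $3B/4$.

**Lemma 4.1** *The instance is solvable if and only if the $a_j$ can be ordered so that all partial sums lie in $U$.*

**Proof** Given a solution, list its triples consecutively. Within a triple, the first two partial sums have residues in $(B/4,B/2)$ and $(B/2,3B/4)$, and the third has residue $0$.

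Conversely, every point of $U$ other than $kB$ is farther than $B/4$ from $kB$. A step shorter than $B/2$ between points of $U$ therefore cannot jump over $kB$. Hence every multiple of $B$ up to $W$ is a partial sum. ∎

Let $P$ be the piecewise linear function that interpolates $2Wx-x^2$ at the points of $U$ and equals $W^2$ for $x\ge W$. Between consecutive points $u<u'$ of $U$, its slope is $2W-u-u'$, and
$$D(x):=2Wx-x^2-P(x)=(x-u)(u'-x).$$
Thus $D=0$ on $U$, and $D\ge1$ at every other integer of $[0,W]$.

Put $Y=W^7$ and $\alpha=2-1/Y$. We first define two kinds of *ordinary* devices.

- **Markers.** For each $u\in U\setminus\{0\}$, let $u^-$ and $u^+$ be its neighbours in $U$, with $W^+=W$. Create a device with rent $u^+-u^-$ and break-even time $u$.
- **Number devices.** For each $a_j$, create a device with rent $4a_j$ and price $Ya_j-2a_j^2$.

The rent of a marker is the drop in the slope of $P$ at its break-even time. So the markers together have offline cost $P(T)$, total price $W^2$, and total rent $\rho\le2W$. The number devices have total rent $4W$ and break-even times in $[Y/5,Y/4]$. The total price of all ordinary devices is $M=YW+O(W^2)$.

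For an ordering of the markers, put $Q=\sum_kr_k\sum_{l\le k}b_l$. A pair $l<k$ contributes $r_kr_ls_l$. Hence $Q$ takes its minimum $Q^*\le2W^3$ when the break-even times increase; this is Smith's rule [10]. Define
$$V=2W^2+2\sum_ja_j^2,\qquad\Theta=V+\frac{Q^*+4W^3+1}{Y}=O(W^2).$$

Finally, add one **terminal device** $f$ with
$$r_f=Y-8W+1,\qquad b_f=(Y-1)M-Y\Theta.$$
For large $W$ we have $Y^2W/2\le b_f\le2Y^2W$, so $f$ has the largest break-even time. The choice of $b_f$ gives
$$\alpha(M+b_f)-2b_f=M+\Theta. \tag{7}$$
There are $O(W)$ devices, and all rents and prices are positive integers of size $O(W^{15})$.

### 4.2 Competitive Analysis of the Constructed Instance

Given a strategy, renumber the ordinary devices in purchase order, and renumber the $a_j$ along with them. Put $a_k=0$ if device $k$ is a marker, and let $x_k=a_1+\dots+a_k$. From here on, sums over $k$ run over ordinary devices. Since $2\sum_ka_kx_k=W^2+\sum_ka_k^2$,
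$$\sum_kr_kx_k=V+\sum_{k\text{ a marker}}r_kx_k. \tag{8}$$

If all markers precede all number devices, define
$$z_k=\begin{cases}b_1+\dots+b_k,&k\text{ a marker},\\ W^2+2D(x_k),&k\text{ a number device}.\end{cases}$$
In that case
$$\sum_kr_kz_k=Q+4W^3+8\sum_ka_kD(x_k). \tag{9}$$

**Lemma 4.2** *Suppose all ordinary devices are bought by time $\Theta$ and before $f$. Put $S_k=\alpha\,\mathrm{OPT}(t_k)-H_k(t)$ and $\theta=\max_k|t_k-x_k|$. Then:*

*(i) $S_k=Y(t_k-x_k)+O(W^3)$.*

*(ii) If the markers come first, then $S_k=Y(t_k-x_k)-z_k+O(W\theta+W^3/Y)$.*

**Proof** Since $\Theta<Y/5$, we have $\mathrm{OPT}(t_k)=P(t_k)+(Y-4W+1)t_k$. By (2),
$$H_k(t)=(\rho+Y-4W+1)t_k+\sum_{l\le k}b_l-\sum_{l\le k}r_l(t_k-t_l).$$
Moreover, $(\alpha-1)(Y-4W+1)=Y-4W+(4W-1)/Y$. Therefore
$$S_k=Y(t_k-x_k)-F_k(t)+\frac{(4W-1)t_k-P(t_k)}Y, \tag{10}$$
where
$$F_k(t)=\sum_{l\le k}(b_l-Ya_l)+(4W+\rho)t_k-2P(t_k)-\sum_{l\le k}r_l(t_k-t_l).$$
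The ordinary rents sum to at most $6W$, and all the times are $O(W^2)$. So $F_k(t)=O(W^3)$, and the last term of (10) is $O(W^3/Y)$. This proves (i).

Since $P$ is $2W$-Lipschitz, $F_k(t)=F_k(x)+O(W\theta)$. It remains to show that $F_k(x)=z_k$ when the markers come first. For a marker this is immediate, because $x_l=0$ for $l\le k$. For a number device,
$$\sum_{l\le k}(b_l-Ya_l)=W^2-2\sum_{l\le k}a_l^2,\qquad 2P(x_k)=4Wx_k-2x_k^2-2D(x_k),$$
$$\sum_{l\le k}r_l(x_k-x_l)=\rho x_k+2x_k^2-2\sum_{l\le k}a_l^2.$$
Substitution gives $F_k(x)=W^2+2D(x_k)$. ∎

**Lemma 4.3** *If the 3-Partition instance is solvable, then $\alpha^*\le\alpha-\dfrac1{2Y(M+b_f)}$.*

**Proof** Take the markers first, by increasing break-even time. Then take the number devices in an order given by Lemma 4.1. Thus $Q=Q^*$ and every $D(x_k)=0$. Set
$$t_k=x_k+\frac1Y\Bigl(z_k+\frac1{12W}\Bigr),\qquad t_f=s_f.$$
These times are nondecreasing, $t_k\le W+1\le\Theta$, and $\theta=O(W^2/Y)$. By Lemma 4.2(ii),
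$$S_k=\frac1{12W}+O(W^3/Y)\ge\frac1{2Y}.$$

By (8), (9) and $\sum_kr_k\le6W$, we have $\sum_kr_kt_k\le\Theta-1/(2Y)$. At the terminal purchase, the online cost is $M+\sum_kr_kt_k+2b_f$ and the offline cost is $M+b_f$. By (7), the online cost is again at least $1/(2Y)$ below $\alpha$ times the offline cost.

Since $\mathrm{OPT}\le M+b_f$ everywhere, Lemma 2.1 gives the claim. ∎

**Lemma 4.4** *If $\alpha^*\le\alpha$, then the 3-Partition instance is solvable.*

**Proof** Let $t$ be an $\alpha$-competitive strategy.

*Step 1: the terminal purchase bounds the rent paid.* Whatever $t_f$ is,
$$r_ft_f+b_f-\alpha\min(r_ft_f,b_f)\ge(2-\alpha)b_f.$$
The ordinary devices have offline cost at most $M$. By (7), their online cost at time $t_f$ is therefore at most $\alpha M-(2-\alpha)b_f=M+\Theta$.

The total rent of all devices is at most $Y$. So $b_f\le2\,\mathrm{OPT}(t_f)\le2Yt_f$, which gives $t_f\ge Y$. By that time each ordinary device has cost at least its price. One that is still rented has cost at least $r_kY\ge b_k+3Y/4>b_k+\Theta$, which is impossible. Hence all ordinary devices have been bought, and
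$$\sum_kr_kt_k\le\Theta. \tag{11}$$
As $r_k\ge1$, every $t_k\le\Theta<t_f$. So Lemma 4.2 applies, and every $S_k\ge0$ by Lemma 2.1.

*Step 2: the markers come first.* By Lemma 4.2(i), $t_k-x_k\ge-O(W^3/Y)$ for every $k$. By (8) and (11),
$$\sum_{k\text{ a marker}}r_kx_k+\sum_kr_k(t_k-x_k)\le\Theta-V=O(W^3/Y). \tag{12}$$
The negative terms of the second sum total at most $O(W^4/Y)$ in absolute value. The first sum is thus a nonnegative integer less than $1$. It vanishes, so all markers precede all number devices. Inequality (12) also bounds each positive term of the second sum by $O(W^4/Y)$. Hence $\theta=O(W^4/Y)$.

*Step 3: all partial sums lie in $U$.* Lemma 4.2(ii) now gives $Y(t_k-x_k)\ge z_k-O(W^5/Y)$. Multiply by $r_k$ and sum. By (9) and (12),
$$Q^*+4W^3+1=Y(\Theta-V)\ \ge\ Q+4W^3+8\sum_ka_kD(x_k)-O(W^6/Y).$$
Since $Q\ge Q^*$ and $Y=W^7$, the nonnegative integer $\sum_ka_kD(x_k)$ is zero. So every $x_k$ lies in $U$, and Lemma 4.1 applies. ∎

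**Theorem 4.1** *Given positive integer rents and prices and a rational $\alpha$, deciding whether $\alpha^*\le\alpha$ is NP-complete, even if all integers are written in unary. Unless P = NP, no algorithm finds a $(1+\varepsilon)\alpha^*$-competitive strategy for all instances in time polynomial in $L$ and $1/\varepsilon$.*

**Proof** A purchase order is a certificate, since (3) can be evaluated in polynomial time. So the problem is in NP. Lemmas 4.3 and 4.4 give a reduction from 3-Partition with polynomially bounded integers.

For the second claim, take $1/\varepsilon=4Y(M+b_f)$, which is polynomial in $W$. By the two lemmas and $\alpha^*\le2$, a $(1+\varepsilon)\alpha^*$-competitive strategy is $\alpha$-competitive exactly when the 3-Partition instance is solvable. This can be checked by Lemma 2.1. ∎

## 5 Rounding and Bundling Method for Arbitrary Devices

Theorem 4.1 leaves room for a running time whose dependence on $\varepsilon$ is superpolynomial. We now give such an algorithm. Geometric rounding, grouping of small objects and a sliding window are familiar tools in scheduling (see Afrati et al. [1]). Here they must preserve the cost at every duration $T$ simultaneously.

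Let $1/\varepsilon\ge2$ be an integer and put $\beta=1+\varepsilon$. Let $K$ be the least integer with $\beta^K\ge1/\varepsilon$, so that $\beta^K\le2/\varepsilon$. Put $\mu=\varepsilon^2/(6(2K+1))$.

**Rounding:** Raise each price by a factor of at most $\beta$, so that every break-even time is an integer power of $\beta$. This changes the ratio of any strategy by a factor of at most $\beta$ in either direction. *Class* $c$ consists of the devices whose break-even time is now $\beta^c$. Its *slots* are the $2K+1$ times $\beta^{c-K},\dots,\beta^{c+K}$.

**Bundling:** In a class of total rent $R$, call a device *small* if its rent is below $\mu R$. Group the small devices greedily into bundles of rent below $2\mu R$, all but at most one having rent at least $\mu R$. Every other device forms its own bundle. A class has at most $1/\mu+1$ bundles.

A strategy is *admissible* if it buys each bundle as a whole at a slot of its class.

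**Lemma 5.1** *If the rounded instance has optimal ratio $\tilde\alpha$, then some admissible strategy has ratio at most $\beta\tilde\alpha+\varepsilon$ on it.*

**Proof** Start from an optimal strategy. Consider a device with data $r,b,s$ that is bought at time $t$.

If some slot of its class is at least $t$, move the purchase to the first such slot $t'$. Then $t'\le\max(\beta t,\varepsilon s)$. The cost is unchanged for $T<t$. For $T\ge t$ it is at most $rt'+b\le\beta(rt+b)$.

Otherwise move the purchase to the last slot $t'\ge s/\varepsilon$. The cost is unchanged for $T<t'$. For $T\ge t'$ it is $rt'+b\le\beta rt'$, while the old cost was at least $rt'$.

All purchases are now at slots, and the ratio is at most $\beta\tilde\alpha$.

Next fix a class with break-even time $s$ and total rent $R$, and list its bundles of small devices. For each slot, take the longest prefix of this list whose rent does not exceed the rent of the small devices bought up to that slot. These prefixes are nested, and the last is the whole list. Reschedule the small devices so that exactly this prefix has been bought by each slot.

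The cumulative rent bought by each slot drops by an amount in $[0,2\mu R)$. So the rent assigned to any one slot changes by less than $2\mu R$. One unit of rent assigned to a slot $t$ costs
$$\min(T,t)+s\mathbf 1[t\le T]\le(1+\beta^K)\min(T,s)\le\frac3\varepsilon\min(T,s),$$
because $\beta^{-K}s\le t\le\beta^Ks$. The cost of the class at time $T$ therefore grows by at most
$$(2K+1)\cdot2\mu R\cdot\frac3\varepsilon\min(T,s)=\varepsilon R\min(T,s).$$
Summed over the classes, the increase is at most $\varepsilon\,\mathrm{OPT}(T)$. ∎

**Theorem 5.1** *For every instance with rational data and every $\varepsilon\in(0,1/2]$, a $(1+\varepsilon)\alpha^*$-competitive strategy can be computed in time*
$$2^{O(\varepsilon^{-4}\log^3(1/\varepsilon))}\,\mathrm{poly}(L).$$

**Proof** First take $\varepsilon$ as above. We show how to decide whether the rounded instance has an admissible $\alpha$-competitive strategy.

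By Lemma 2.1, it suffices to check the competitive inequality at the times $\beta^p$ with $c_{\min}-K\le p\le c_{\max}+K$, where $c_{\min}$ and $c_{\max}$ are the extreme nonempty classes. There are $O(L/\varepsilon+K)$ such times.

At time $\beta^p$, the classes $c<p-K$ have been bought completely, and the classes $c>p+K$ are still entirely rented. A *state* at $p$ assigns slots to the bundles of the classes $p-K,\dots,p+K$. For each state, we store the least total final cost of the classes $c<p-K$, over all their assignments for which the checks up to $\beta^p$ hold. The state is discarded if there is no such assignment. Completed classes enter later checks only through this total, so keeping its least value loses nothing.

At the first $p$, the stored value is $0$ for each state that passes the check. To move from $p$ to $p+1$:

1. add the final cost of class $p-K$ to the stored value;
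2. try every assignment of class $p+K+1$;
3. perform the check at $\beta^{p+1}$, and keep the least value for each new state.

A suitable strategy exists exactly when some state survives the last check, and it is recovered by backtracking.

Since $K=O(\varepsilon^{-1}\log(1/\varepsilon))$, the number of states at each $p$ is at most
$$(2K+1)^{(2K+1)(1/\mu+1)}=2^{O(\varepsilon^{-4}\log^3(1/\varepsilon))}.$$
All numbers have length polynomial in $L$ and $1/\varepsilon$.

Run this test for $\alpha=1,1+\varepsilon,1+2\varepsilon,\dots$. By Lemma 5.1 and $\tilde\alpha\le\beta\alpha^*$, it succeeds within $O(1/\varepsilon)$ trials, at some $\alpha\le\beta^2\alpha^*+2\varepsilon$. On the original instance, the strategy found has ratio at most
$$\beta(\beta^2\alpha^*+2\varepsilon)\le(1+8\varepsilon)\alpha^*.$$
For a prescribed accuracy $\varepsilon$, run the method with $1/\lceil8/\varepsilon\rceil$ in place of $\varepsilon$. ∎

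## 6 Conclusions and Future Work

For deterministic leasing of unequal devices over a common unknown duration, we have obtained the following results.

1) *Golden Section Bound.* The ratio $\alpha_m$, known to be optimal for $m$ identical devices, is achieved on every $m$-dispersed instance by an explicit strategy. Among these instances, $m$ identical devices form the only worst case. Every instance satisfies $\alpha^*\le e/(e-1)+e\max_ib_i/\mathrm{OPT}(s_i)$.

2) *Optimal Strategy and Its Complexity.* Balancing along the best order is optimal. Testing a target ratio takes polynomial time when the number of distinct prices or rents is bounded, and is strongly NP-complete in general.

3) *Approximation.* Every rational instance can be solved within a factor $1+\varepsilon$ in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(L)$. The dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP.

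The following questions remain open.

- What is the complexity of the exact problem when there are only two distinct break-even times?
- What is the best coefficient of $\delta$ in Theorem 3.2? It lies between $1/2$ and $e$.
- How far can the exponent in Theorem 5.1 be reduced?

## References

[1] F. Afrati, E. Bampis, C. Chekuri, D. Karger, C. Kenyon, S. Khanna, I. Milis, M. Queyranne, M. Skutella, C. Stein, M. Sviridenko. Approximation schemes for minimizing average weighted completion time with release dates. *Proc. FOCS*, 1999.

[2] J. Augustine, S. Irani, C. Swamy. Optimal power-down strategies. *Proc. FOCS*, 2004, 530–539.

[3] E. D. Demaine, H. Ito, S. Langerman, J. Lynch, M. Rudoy, K. Xiao. Cookie Clicker. arXiv:1808.07540, 2018.

[4] M. R. Garey, D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness.* Freeman, 1979.

[5] M. Hu, C. Luo, W. Xu. Higher-dimensional golden section, generalized Fibonacci sequence, and multiple online leasing. arXiv:2610.07901, 2026.

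[6] A. R. Karlin, M. S. Manasse, L. A. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11, 1994.

[7] A. R. Karlin, M. S. Manasse, L. Rudolph, D. D. Sleator. Competitive snoopy caching. *Algorithmica* 3, 1988.

[8] Z. Lotker, B. Patt-Shamir, D. Rawitz. Rent, lease or buy: randomized algorithms for multislope ski rental. *Proc. STACS*, 2008, 503–514.

[9] T. Meng. Multislope ski rental: the deterministic ratio tends to 4, and how fast. arXiv:2612.13287, 2026.

[10] W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly* 3, 1956, 59–66.

[11] B. Wu, W. Bao, D. Yuan, B. Zhou. Competitive analysis for multi-commodity ski-rental problem. *Proc. IJCAI*, 2022, 4672–4678.
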